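# Dual greedy polyhedra, weighted choice functions, and long monotone paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige showed that dual greedy systems with {0,1}-coefficients and a substitutable choice function come from convex geometries, and he described the edges of their polyhedra. We ask whether the dual greedy optimum can also be reached quickly along these edges. For his systems in $n$ variables, $\binom n2$ improving steps always suffice. If the coefficients 1 are replaced by positive numbers, the greedy algorithm, the description of adjacency and the quadratic diameter all survive, but short improving paths do not. For even $n$ we construct a combinatorial permutohedron, with coefficients computable in polynomial time, over which the greedy algorithm maximizes every linear function. For one objective and one starting vertex, the simplex method takes at least $2^{n/2}-1$ steps on it under every pivot rule. Without a bound on the coefficients we obtain $\Omega(1.618^n)$, against an upper bound of $2^n-n-1$. The long paths are forced, and we prove that forced paths in nondegenerate {0,1}-systems have polynomial length even without substitutability.

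*Keywords:* Dual greedy algorithm; Choice function; Simplex method; Monotone diameter; Permutohedron

## 1. Introduction

The greedy algorithm for polymatroids [5] was extended to antichains of posets by Faigle and Kern [6] and Krüger [15], and to convex geometries by Kashiwabara and Okamoto [12]. Fujishige [7] derived these classes from two hypotheses: the coefficients are 0 or 1, and the choice function that selects the inequalities is substitutable. He also showed that moving along a bounded edge exchanges two neighbouring elements of an ordering [7, Theorem 4.1]. The greedy algorithm itself does not need {0,1}-coefficients; see Hirai's greedy fans [10].

In the classical cases, greedy solvability comes with short paths for the simplex method. See Topkis [16] for paths on polymatroids, Black et al. [3] for pivot rules that imitate greedy algorithms, and [2,4] for monotone paths on lattice and combinatorial polytopes. Exponential lower bounds in the tradition of Klee and Minty [13] concern individual pivot rules or families of rules, such as all shadow rules [1]. We know of no earlier example that separates a dual greedy algorithm exponentially from every pivot rule.

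Here we give such an example. It keeps the choice function of polymatroids and gives up only the {0,1} hypothesis.

**Theorem 1.1.** *For every even $n\ge4$ there are, on an $n$-element set $E$, integer vectors $a_X\ge0$ with support $X$ and integers $f(X)$ $(\emptyset\ne X\subseteq E)$ such that the polytope*
$$B=\{x\in\mathbb R^E\mid a_X\cdot x\le f(X)\ (\emptyset\ne X\subseteq E),\ \ a_E\cdot x=f(E)\}$$
*has the following properties.*

(i) *$B$ is combinatorially a permutohedron, so its diameter is $\binom n2$.*

(ii) *The dual greedy algorithm maximizes every linear function over $B$ in $n$ iterations.*

(iii) *$a_X$ and $f(X)$ are computable from $X$ in time polynomial in $n$.*

(iv) *For some vertex and some positive integer objective with $O(n^2)$-bit entries, there is exactly one monotone path from that vertex to the optimum. It has at least $2^{n/2}-1$ edges.*

The bound is exponential in the dimension. It is not superpolynomial in the number of facets, which is $2^n-2$ (cf. [11]).

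Sections 2 and 3 introduce weighted systems and prove the upper bounds. Section 4 gives a short recursive lower bound with no control on the coefficients, and Sections 5 and 6 prove Theorem 1.1. In Section 7 we return to {0,1}-coefficients. We bound the length of forced paths, and we use a long path to separate convex geometries from posets. Whether short monotone paths always exist in {0,1}-systems without substitutability is left open.

## 2. Weighted dual greedy systems

Let $|E|=n$, and write $\chi_X$ for the characteristic vector of $X\subseteq E$. Let $C$ be a choice function, so that $\emptyset\ne C(X)\subseteq X$ for nonempty $X$. Except in Theorem 7.1 we assume substitutability:

**(S)** $C(X)\cap Y\subseteq C(Y)$ whenever $Y\subseteq X$.

Every convex geometry gives such a function, with $C(X)$ the set of extreme points of the closure of $X$ [14]. Polymatroids correspond to $C(X)=X$.

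For an ordering $\sigma=(e_1,\dots,e_n)$ of $E$, the sets $Z_i=\{e_i,\dots,e_n\}$ are its *suffixes*. The ordering is *admissible* if $e_i\in C(Z_i)$ for all $i$. Let $\mathcal F$ be the family of suffixes of admissible orderings. For each $X\in\mathcal F$ we are given a *row* $a_X\ge0$ with support $C(X)$, and a number $f(X)$. Put
$$P(f)=\{x\in\mathbb R^E\mid a_X\cdot x\le f(X)\ (X\in\mathcal F)\}.$$
The case $a_X=\chi_{C(X)}$ is that of [7, Theorem 3.3].

The rows $a_{Z_1},\dots,a_{Z_n}$ of an admissible ordering $\sigma$ form a triangular matrix with positive diagonal. Let $v_\sigma$ be the point at which they are all tight. For $w\in\mathbb R_+^E$ define the *coefficients* $\lambda_i$ and the *residuals* $r_i$ of $\sigma$ by
$$w=\sum_{i=1}^n\lambda_ia_{Z_i},\qquad r_i=w-\sum_{h<i}\lambda_ha_{Z_h}.$$
Then $\lambda_i=r_i(e_i)/a_{Z_i}(e_i)$.

---

**Weighted dual greedy algorithm**

Start with $Z_1=E$ and $r_1=w$. For $i=1,\dots,n$:

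- Select $e_i\in C(Z_i)$ minimizing $r_i(e)/a_{Z_i}(e)$, and let $\lambda_i$ be the minimum.
- Set $r_{i+1}=r_i-\lambda_ia_{Z_i}$ and $Z_{i+1}=Z_i\setminus\{e_i\}$.

Return $v_\sigma$ for $\sigma=(e_1,\dots,e_n)$.

---

The algorithm produces nonnegative coefficients, so its output is optimal whenever it is feasible. We call the system *dual greedy* if every $v_\sigma$ lies in $P(f)$. The points $v_\sigma$ are then exactly the vertices, since each vertex is the unique maximizer of the sum of its tight rows. A dual greedy system is *nondegenerate* if exactly $n$ inequalities are tight at each vertex.

The next lemma uses the usual lifting for pulling triangulations (cf. [10]).

**Lemma 2.1.** *For any rows as above and all sufficiently large $D$, the function $f(X)=-D^{|X|}$ gives a nondegenerate dual greedy system. If the rows are integral with entries at most $H$, any $D>H(1+H)^n$ will do.*

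**Proof.** Let $\sigma$ be admissible, and let $Y\in\mathcal F$ not be one of its suffixes. Let $i$ be the first index with $e_i\in Y$. Then $Y\subsetneq Z_i$, and $e_i\in C(Y)$ by (S). Hence $a_Y=\sum_{h\ge i}\beta_ha_{Z_h}$ with $\beta_i>0$. If $\beta_iD>1+\sum_{h>i}|\beta_h|$, then
$$a_Y\cdot v_\sigma=-\sum_{h\ge i}\beta_hD^{|Z_h|}<-D^{|Z_i|-1}\le f(Y).$$
In the integral case $\beta_i\ge1/H$, and forward substitution gives $1+\sum_h|\beta_h|\le(1+H)^n$. □

A path in the graph of $P(f)$ is *monotone* if $w\cdot x$ strictly increases along it. The *swap at $j$* exchanges $e_{j-1}$ and $e_j$. We call it *improving* if $\lambda_j<0$.

**Lemma 2.2.** *Consider a dual greedy system and an admissible ordering $\sigma$.*

(i) *If $e_j\in C(Z_{j-1})$, the swap at $j$ gives an admissible ordering $\sigma'$, and $v_{\sigma'}$ is equal or adjacent to $v_\sigma$.*

(ii) *If $\lambda_j<0$, then $j\ge2$ and $e_j\in C(Z_{j-1})$. Moreover, $v_{\sigma'}=v_\sigma$ or $w\cdot v_{\sigma'}>w\cdot v_\sigma$.*

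(iii) *In a nondegenerate system, the improving edges at $v_\sigma$ are exactly those given by improving swaps.*

**Proof.** (i) By (S), $e_{j-1}\in C(Z_{j-1}\setminus\{e_j\})$. Only the suffix $Z_j$ changes, so the two vertices share $n-1$ independent tight rows.

(ii) We have $r_j(e_j)<0\le w(e_j)$. Thus $e_j\in C(Z_h)$ for some $h<j$, and (S) gives $e_j\in C(Z_{j-1})$. Also
$$w\cdot v_{\sigma'}-w\cdot v_\sigma=\lambda_j\bigl(a_{Z_j}\cdot v_{\sigma'}-f(Z_j)\bigr)\ge0,$$
with equality only if the two vertices coincide.

(iii) Each edge at $v_\sigma$ relaxes one row, and it improves $w$ exactly when the coefficient of that row is negative. □

Call $\sigma_0,\dots,\sigma_L$ a *forced sequence* if the following hold.

- For $t<L$, one coefficient of $\sigma_t$ is negative and all others are positive, and the improving swap leads to $\sigma_{t+1}$.
- All coefficients of $\sigma_L$ are positive.

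This notion depends only on the rows and on $w$. By Lemmas 2.1 and 2.2, it yields a nondegenerate dual greedy system in which the only monotone path from $v_{\sigma_0}$ to the optimum has length $L$.

## 3. Short paths

**Theorem 3.1.** *For every dual greedy system satisfying* (S) *and every $w\ge0$ the following hold.*

(i) *The graph of $P(f)$ has diameter at most $\binom n2$.*

(ii) *If the rows are {0,1}-vectors, every vertex has a monotone path of length at most $\binom n2$ to an optimal vertex.*

(iii) *For arbitrary rows, every vertex has such a path of length at most $2^n-n-1$.*

**Proof.** (i) The first element of the target ordering belongs to $C(E)$. By (S) and Lemma 2.2(i), at most $n-1$ swaps bring it to the front. Continue with the remaining elements.

(ii) Suppose that $e_1,\dots,e_{p-1}$ are greedy choices, so that $r_p\ge0$. Let $e_j$ be the earliest minimizer of $r_p$ over $C(Z_p)$. If $j=p$, then $e_p$ is a greedy choice as well. Suppose that $j>p$.

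Put $t_h=\lambda_p+\dots+\lambda_h$ and $t_{p-1}=0$. By (S), the indices $i\ge p$ with $e_h\in C(Z_i)$ form an interval $[s,h]$, and so $t_h=t_{s-1}+r_p(e_h)$. We claim that $t_h>r_p(e_j)$ for $p\le h<j$. If $s=p$, this follows from the choice of $j$. If $s>p$, it follows by induction from $t_h\ge t_{s-1}$.

Consequently $\lambda_j=r_p(e_j)-t_{j-1}<0$. Repeating the argument, we move $e_j$ to position $p$ by at most $n-p$ improving swaps. Summing over $p$ gives $\binom n2$.

(iii) Put $T(m)=2^m-m-1$. We show by induction on $m$ that, for any $m$ consecutive positions $p,\dots,q$, at most $T(m)$ improving swaps among these positions make $\lambda_{p+1},\dots,\lambda_q$ nonnegative. The case $m=1$ is empty.

Let $I=\{e_p,\dots,e_q\}$, and let $z=e_j$ be the earliest minimizer of $r_p(e)/a_{Z_p}(e)$ over $I\cap C(Z_p)$. If $j>p$, apply the induction hypothesis to positions $p,\dots,j-1$. The element then in position $p$ has a larger ratio than $z$, so $r_{p+1}(z)<0$. Since $\lambda_{p+1},\dots,\lambda_{j-1}\ge0$, we get $r_h(z)<0$ for $p<h\le j$. Hence at most $m-1$ improving swaps move $z$ to position $p$.

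By (S), any element with negative $r_p$ belongs to $C(Z_p)$. With $z$ in position $p$ we therefore have $r_{p+1}\ge0$ on $I$. So $\lambda_{p+1}\ge0$ whichever element of $I$ comes next, and it remains to apply the induction hypothesis to positions $p+1,\dots,q$. The total is at most $2T(m-1)+m-1=T(m)$.

For $p=1$ and $q=n$ we also have $\lambda_1\ge0$, so the final vertex is optimal. □

**Remark 1.** The ordinary permutohedron attains the bounds in (i) and (ii). The proof of (iii) first optimizes everything in front of $z$, which the proof of (ii) avoids. The next sections show that exponentially long detours can be unavoidable.

## 4. A recursive construction

In Sections 4–6 we take $C(X)=X$. Every ordering is then admissible, and the rows may be chosen independently of one another. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 4.1.** *For $C(X)=X$ and every $n$ there are rows and a positive objective with a forced sequence of length $L_n=F_{n+3}-n-2$.*

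**Proof.** We also maintain that a suffix removed by a swap never occurs again. We have $L_0=L_1=0$ and $L_{n+1}=L_n+n+L_{n-1}$.

Take an instance $(a,w)$ on $E$, $|E|=n\ge1$, with forced sequence $\sigma_0,\dots,\sigma_L$, where $L=L_n$. Write $\sigma_L=(e_1,\dots,e_n)$, with rows $A_i$ and coefficients $\lambda_i>0$. Add an element $z$ of weight $\lambda_1/2$, and define new rows
$$\hat a_{\{z\}}=\chi_z,\qquad \hat a_{X\cup\{z\}}=a_X+\gamma_X\chi_z\quad(\emptyset\neq X\subseteq E).$$
The first $n$ coefficients of $(\sigma_t,z)$ are those of $\sigma_t$.

Put $\gamma_X=1$ for the suffixes of $\sigma_L$. Now go through $t=L-1,\dots,0$. The only suffix of $\sigma_t$ whose $\gamma$ is still undefined is the one with negative coefficient. Choose this $\gamma>0$ so large that the last coefficient of $(\sigma_t,z)$ is positive. Put all remaining $\gamma_X=1$. The first $L_n$ swaps are then forced.

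Next insert $z$ in position $i$ of $\sigma_L$, where $1\le i\le n+1$. Its coefficient is $\theta_i=\lambda_1/2-\sum_{h<i}\lambda_h$, which is negative exactly when $i\ge2$. For $i\le n$ the residual after $z$ is
$$y_i=(\lambda_i-\theta_i)A_i+\sum_{h>i}\lambda_hA_h,$$
which is positive on $\{e_i,\dots,e_n\}$.

Take an instance of length $L_{n-1}$ on $\{e_2,\dots,e_n\}$ that starts with $(e_2,\dots,e_n)$. Multiply coordinate $e_h$ of its rows and of its objective by $\kappa^h$, where $\kappa>0$. This preserves its forced sequence. Use the scaled rows as $\hat a_X$ for $X\subseteq\{e_2,\dots,e_n\}$, and call the scaled objective $w'$.

For $i\ge2$, expanding $y_i$ in the scaled rows of $(e_i,\dots,e_n)$ amounts to expanding $(\kappa^{-h}y_i(e_h))_{h\ge i}$ in the unscaled rows. By triangularity all coefficients are positive when $\kappa$ is small. So the next $n$ swaps are forced, and they carry $z$ to the front.

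For small $\kappa$ the vector $\hat a_E=y_1-w'$ is positive on $E$. In $(z,e_1,\dots,e_n)$ this row has coefficient 1 and leaves the residual $w'$. The second instance now supplies $L_{n-1}$ more forced swaps. No suffix returns in this sequence. □

Each $\gamma$ has to outweigh several that were chosen before it, so this proof gives no polynomial bound on the encoding length. In the next construction the entries with the same role act as counters.

## 5. A binary counter

Let $n=2k$ and $E=\{p_i,q_i\mid0\le i<k\}$. We call $\{p_i,q_i\}$ *level* $i$. As in the Klee–Minty cube [13], the levels will follow the reflected Gray code.

For a *state* $t\in\{0,\dots,2^k-1\}$, put $s_i=+1$ if the binary digit of $t$ of weight $2^i$ is 1, and $s_i=-1$ otherwise. In particular $s_k=-1$. The *loser* $\ell_i$ of level $i$ is $p_i$ if $s_i\ne s_{i+1}$, and $q_i$ otherwise. The other element is the *winner* $u_i$. Put
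$$\rho_t=\sum_{i<k}s_i\chi_{\ell_i}.$$

Let $\nu(t)$ be the exponent of 2 in $t$, with $\nu(0)=\infty$. From state $t-1$ to state $t$, winner and loser are exchanged on level $\nu(t)$ and on no other level. We say that level $i$ *flips* at all integers congruent to $2^i$ modulo $2^{i+1}$, including those outside the range of states. Let $d_i(\tau)$ be the distance from $\tau$ to the nearest flip of level $i$. On $[t,t+1]$ the function $d_i$ has slope $s_i$.

For $0\le i<k$ put
$$U_i=\chi_{p_i}+\chi_{q_i}+2\sum_{h<i}\chi_{q_h}.$$
The following vectors depend on the state $t$. For $1\le i<k$, let $\tau_i$ be the multiple of $2^{i+1}$ nearest to $t+\frac12$, and put
$$G_i=2^{-i}\sum_{h\ge i}d_h(\tau_i)\chi_{\ell_h}.$$
Let $\tau_0$ be the even member of $\{t,t+1\}$, let $j(t)=\min\{\nu(\tau_0),k\}$, and put
$$G_0=\sum_{h<j(t)}\chi_{\ell_h}+2^{-j(t)}\sum_{h\ge j(t)}d_h(\tau_0)\chi_{\ell_h},\qquad G_k=0.$$

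All these vectors are integral, with entries between 0 and $2^k$. The family
$$\mathcal B_t=(U_{k-1},\dots,U_0,G_0,\dots,G_{k-1})$$
is triangular with unit diagonal in the order $u_{k-1},\dots,u_0,\ell_0,\dots,\ell_{k-1}$.

**Lemma 5.1.** (i) *As a vector in $\mathbb R^E$, $G_i$ changes only when level $i$ flips. It vanishes on every level that has flipped more recently than level $i$.*

(ii) $\rho_t=s_0\,(G_0-G_{j(t)})$.

**Proof.** (i) Between two consecutive flips of level $i$, the number $\tau_i$ is their midpoint. The vector $G_i$ vanishes on the lower levels. A higher level $h$ can flip in this period only at $\tau_i$, and then its entry is zero because $d_h(\tau_i)=0$.

(ii) Write $j=j(t)$. We have $s_h=s_0$ for $h<j$, which settles these levels and the case $j=k$. Let $j<k$. On level $j$ we have $s_j=-s_0$, and the entries of $G_0$ and $G_j$ are 0 and 1. Finally, $\tau_j=\tau_0-s_02^j$, and for $h>j$ the function $d_h$ has constant slope $s_h$ between $\tau_0$ and $\tau_j$. So $G_0-G_j$ has entry $s_0s_h$ at $\ell_h$. □

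Put $N=2^{k+4}$ and
$$w=\sum_{i<k}\frac{N^{i+1}}2(\chi_{p_i}-\chi_{q_i})+2N^k\sum_{i<k}U_i.\tag{5.1}$$
This is a positive integer vector with $O(k^2)$-bit entries.

**Lemma 5.2.** *In every state $t$,*
$$w=\sum_{i=0}^{k-1}\alpha_iU_i+\mu\rho_t+\sum_{i=1}^{k-1}\delta_iG_i\quad\text{with }\alpha_i>0\text{ and }0<\delta_i<\mu.\tag{5.2}$$

**Proof.** For $i<k$ put $m_i=N^k-\sum_{h=i+1}^{k-1}s_hN^h$ and $y_i=s_im_i$. Put also $y_k=0$ and $U_{-1}=0$. Note that $N^k/2<m_i<2N^k$. We have
$$\chi_{\ell_i}-\tfrac12(U_i-U_{i-1})=-\tfrac12s_is_{i+1}(\chi_{p_i}-\chi_{q_i})+\tfrac12(\chi_{p_{i-1}}-\chi_{q_{i-1}}),$$
where the last term is absent for $i=0$. Multiply by $y_i$ and sum over $i$. The coefficient of $\frac12(\chi_{p_i}-\chi_{q_i})$ becomes $y_{i+1}-s_{i+1}m_i=N^{i+1}$. Hence
$$w=\sum_i\alpha_iU_i+\sum_iy_i\chi_{\ell_i},\qquad\alpha_i=2N^k+\tfrac12(y_{i+1}-y_i)>0.$$

Take $\mu=m_0$. The vector $\sum_iy_i\chi_{\ell_i}-\mu\rho_t$ has entry $s_i\sum_{h=1}^is_hN^h$ at $\ell_i$, and in particular it vanishes at $\ell_0$. It therefore equals $\sum_{i\ge1}\delta_iG_i$, where
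$$\delta_i=N^i+\sum_{h=1}^{i-1}\bigl(s_is_hN^h-\delta_hG_h(\ell_i)\bigr).$$
By induction, $|\delta_i-N^i|\le(1+2^{k+1})\cdot2N^{i-1}\le N^i/2$. Thus $0<\delta_i<2N^{k-1}<\mu$. □

**Corollary 5.3.** (i) *In the expansion of $w$ in $\mathcal B_t$, the coefficient of $G_{\nu(t+1)}$ is negative if $t<2^k-1$. All other coefficients are positive.*

(ii) *If $j(t)<k$, replacing $G_{j(t)}$ by $\rho_t$ gives a unimodular basis $\mathcal B_t'$ in which all coefficients of $w$ are positive.*

**Proof.** For (i), substitute $\rho_t=s_0(G_0-G_{j(t)})$ in (5.2). Here $\nu(t+1)=0$ if $s_0=-1$, and $\nu(t+1)=j(t)$ if $s_0=1$. For (ii), substitute $G_{j(t)}=G_0-s_0\rho_t$. □

## 6. Proof of Theorem 1.1

The bases $\mathcal B_t$ have the required signs. We now turn each change of basis into a series of swaps.

**The orderings.** Let $\pi_t$ list the winners $u_{k-1},\dots,u_0$, followed by the losers in the order of their last flips at times $\le t$, most recent first.

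Let $1\le t<2^k$ and $j=\nu(t)$. Let $z$ and $z'$ be the loser and the winner of level $j$ in state $t-1$. We pass from $\pi_{t-1}$ to $\pi_t$ in two stages:

1. $z$ moves to the left past the losers in front of it, then past $u_0,\dots,u_{j-1}$, and then past $z'$.
2. $z'$ moves to the right past $u_{j-1},\dots,u_0$.

Altogether there are at least $2^k-1$ swaps. A suffix of an intermediate ordering is a suffix of $\pi_{t-1}$ or of $\pi_t$, or it is one of the sets
$$M_{t,i}=(\text{the suffix of }\pi_{t-1}\text{ starting at }u_i)\setminus\{z\}\qquad(i<j).$$

**The rows.** In state $t$ define
$$\Delta_t(u_i)=2^{-i}\sum_{h>i}d_h(c_i)\chi_{\ell_h},\qquad c_i=2^{i+1}\lfloor t/2^{i+1}\rfloor+2^i.$$
Let $\Delta_t(\ell_i)$ be the sum of those $G_h$ for which $\ell_h$ comes after $\ell_i$ in $\pi_t$ and the next flip of level $h$ precedes that of level $i$. For $i<j=\nu(t)$ put
$$\Gamma_{t,i}=\sum_{h\le i}\chi_{\ell_h}+2^{-i}\sum_{h>i}d_h(t)\chi_{\ell_h}.$$
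Since $d_j(t)=0$, this vector is the same whether the losers are taken in state $t-1$ or in state $t$. In these two states $c_i$ equals $t-2^i$ and $t+2^i$, respectively. The slopes of the $d_h$ therefore give
$$\Gamma_{t,i}-\Delta_{t-1}(u_i)=\rho_{t-1},\qquad\Delta_t(u_i)-\Gamma_{t,i}=\rho_t.\tag{6.1}$$
For a loser $e$ in front of $z$ in $\pi_{t-1}$, Lemma 5.1(i) gives
$$\Delta_{t-1}(e)-\Delta_t(e)=G_j,\tag{6.2}$$
with $G_j$ taken in state $t-1$.

For a small $\eta>0$ define
$$a_X=\eta^2\chi_X+\begin{cases}U_i+\eta\Delta_t(u_i)&\text{if $X$ is the suffix of $\pi_t$ starting at $u_i$},\\ G_i+\eta\Delta_t(\ell_i)&\text{if $X$ is the suffix of $\pi_t$ starting at $\ell_i$},\\ U_i+\eta\Gamma_{t,i}&\text{if }X=M_{t,i},\\0&\text{otherwise}.\end{cases}\tag{6.3}$$

**Lemma 6.2.** *Formula* (6.3) *assigns to each nonempty $X$ a single nonnegative vector with support $X$. The applicable case and a suitable $t$ can be found from $X$ in polynomial time.*

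**Proof.** The statement on supports follows from Lemma 5.1(i) and $d_j(t)=0$. Observe that the losers of all levels $\ge m$ determine $s_{k-1},\dots,s_m$, that is, $\lfloor t/2^m\rfloor$. The first three cases of (6.3) are distinguished by the number of elements that $X$ has on each level.

In the first case $X$ has two elements on the levels $\le i$ and one on the others. It determines $i$ and $\lfloor t/2^{i+1}\rfloor$, and hence the row.

In the third case $X$ looks the same, except that level $j$ is empty. It determines $i$, $j=\nu(t)$ and the digits of $t$ above $j$, and hence $t$.

In the second case $X$ consists of losers. Let $m$ be its lowest level. A higher level missing from $X$ has flipped more recently than level $m$, so there is at most one such level. If there is none, $X$ determines $\lfloor t/2^m\rfloor$. Suppose that level $h>m$ is missing. Its last flip $t'$ satisfies $t'\le t<t'+2^m$, because level $m$ flips at $t'+2^m$. Thus digit $h$ of $t$ is 1, the digits $m,\dots,h-1$ are 0, and the higher digits are determined by $X$. Again $X$ determines $\lfloor t/2^m\rfloor$. No level $\ge m$ flips while this number is constant. So the order of $X$, the vectors $G_i$ of its levels and their next flips are all determined, and with them the row.

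In each case we obtain a candidate $t$, which can be checked directly. □

**Lemma 6.3.** *For $\eta=2^{-Kk^2}$, with $K$ a sufficiently large absolute integer constant, the orderings above form a forced sequence for the objective* (5.1).

**Proof.** The bases $\mathcal B_t$ and $\mathcal B'_t$ are unimodular, with entries of absolute value at most $2^k$. Their inverses therefore have entries of size $2^{O(k^2)}$. The coefficients in Corollary 5.3 are nonzero integers of size $2^{O(k^2)}$.

Call a matrix *close* to one of these bases if their entries differ by at most $(k+1)2^k\eta$. For large $K$ a close matrix is a basis, and the coefficients of $w$ in it differ by less than $\frac12$ from those in Corollary 5.3. In particular they have the same signs.

By the row of an element in an ordering we mean the row of the suffix that starts there. There are four kinds of orderings.

*(a) The ordering $\pi_t$.* Its rows are close to $\mathcal B_t$. If $t<2^k-1$, the only negative coefficient belongs to the loser of level $\nu(t+1)$, which is the next element to move left. If $t=2^k-1$, all coefficients are positive.

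In the other three cases the moving element stands just before an element $e$. Let $A$ be the row of the moving element and $A'$ the row of $e$.

*(b) $z$ has just passed a loser $e$.* By (6.2), $V=(A-A')/\eta=G_j+\eta\chi_z$. Replacing $A$ by $V$ gives a matrix close to $\mathcal B_{t-1}$. In it $V$ has a coefficient $-\beta<0$, the row $A'$ has a coefficient $\alpha>0$, and all other coefficients are positive. Since
$$\alpha A'-\beta V=-\frac\beta\eta A+\Bigl(\alpha+\frac\beta\eta\Bigr)A',$$
the only negative coefficient of the ordering is that of $z$.

*(c) $z$ has just passed $e=u_i$ with $i<j$.* By (6.1), $V=(A'-A)/\eta=\rho_{t-1}-\eta\chi_z$. Here $t$ is even, so $j(t-1)=j(t)=j$. Replacing $A$ by $V$ gives a matrix close to $\mathcal B'_{t-1}$, in which all coefficients are positive. With $\alpha,\beta>0$ the coefficients of $A'$ and $V$,
$$\alpha A'+\beta V=-\frac\beta\eta A+\Bigl(\alpha+\frac\beta\eta\Bigr)A'.$$
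Again only the coefficient of $z$ is negative.

*(d) In the second stage, $z'$ stands just before $e=u_i$ with $i<j$.* By (6.1), $V=(A-A')/\eta=\rho_t+\eta\chi_{z'}$. Replacing $A$ by $V$ gives a matrix close to $\mathcal B'_t$, in which all coefficients are positive. Now
$$\alpha A'+\beta V=\frac\beta\eta A+\Bigl(\alpha-\frac\beta\eta\Bigr)A'.$$
Since $\beta>\frac12$ and $\alpha=2^{O(k^2)}$, the last coefficient is negative for large $K$. So the only improving swap moves $u_i$ in front of $z'$.

In every case the improving swap is the prescribed one. □

To finish the proof of Theorem 1.1, multiply all rows by $\eta^{-2}$. They become integral with $O(n^2)$-bit entries. Take $f$ from Lemma 2.1 with $D=2^{O(n^3)}$. Lemma 6.2 gives (iii).

The singleton inequalities and $a_E>0$ make $B$ bounded. By nondegeneracy, the vertices of $B$ correspond to the orderings of $E$, and $v_\sigma$ lies on the facet of $X$ exactly when $X$ is a suffix of $\sigma$. These are the incidences of the permutohedron, which gives (i).

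Adding a multiple of $a_E$ makes any objective nonnegative without changing its maximizers over $B$. This gives (ii). Finally, (iv) follows from Lemmas 6.3 and 2.2. □

**Remark 2.** No coefficient along the path is zero. Hence the same path is forced for all objectives near $w$, and tie-breaking plays no part.

## 7. Systems with {0,1}-coefficients

By Theorem 3.1(ii), our examples have no {0,1} counterpart satisfying (S). Long forced paths cannot be recovered by dropping (S) either. In the next theorem $C$ is an arbitrary choice function, and the system has one inequality for each of the distinct rows $\chi_{C(X)}$, $X\in\mathcal F$.

**Theorem 7.1.** *Consider a nondegenerate dual greedy system with {0,1}-coefficients, and let $w\ge0$. If every step of a monotone path uses the only improving edge at its vertex, then the path has fewer than $n^4$ edges.*

**Proof.** Let $v_\sigma$ be a vertex of the path other than the last, and let $\lambda_j=-\alpha$ be its negative coefficient. Since $w\ge0$, the element $e_j$ occurs in an earlier row. Let $i<j$ be the last such row, and call $i$ the *depth* of the step.

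Let $\tilde w$ be the sum of the rows of $\sigma$ other than row $j$. For small $\delta>0$, the greedy algorithm applied to $\tilde w-\delta\chi_{e_j}$ begins with $e_1,\dots,e_{i-1},e_j$. Its output lies on the edge that maximizes $\tilde w$. It differs from $v_\sigma$, where this objective has $j$th coefficient $-\delta$. So the output is the next vertex of the path, and we represent that vertex by the ordering $\sigma'$ just found.

Both bases are unimodular, and the entering and leaving rows lie on opposite sides of the span of the common rows. Hence the entering row has coefficient $\alpha$ in the expansion of $w$. Furthermore, $\lambda'_i=\lambda_i-\alpha\ge-\alpha$, and every entry of $r'_{i+1}=r_{i+1}+\alpha\chi_{C(Z_i)}$ is at least $-\alpha$. If the next step has depth at most $i$, its negative coefficient is $\lambda_i'$ or an entry of $r'_{i+1}$. We conclude:

$(*)$ If the depth does not increase, the new negative coefficient is at least $-\alpha$.

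Let $p$ be the first index for which $r_{p+1}$ has a negative entry. Since $r_{i+1}(e_j)=-\alpha$, we have $i\ge p$. A step of depth greater than $p$ changes neither $p$ nor $r_{p+1}$. A step of depth $p$ keeps $r_1,\dots,r_p$ and replaces $e_p$ by an element with smaller $r_p$. So $p$ never decreases, and at most $(n-1)^2$ steps have depth equal to the current $p$. Cutting the path after each of them gives at most $n^2$ pieces.

Within a piece fix $y$ with $r_{p+1}(y)<0$. This number is the sum of the coefficients of the rows after the $p$th that contain $y$. Hence every leaving row contains $y$. Suppose that a step is followed, in the same piece, by a step of no greater depth. By $(*)$ its entering row cannot contain $y$, so this row stays for the rest of the piece. This can happen at most $n-1$ times. The depths in a piece thus form at most $n$ increasing runs, each of length at most $n-1$. □

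Long monotone paths that are not forced do occur under (S). The following example uses the folding familiar from deformed cubes with large shadows [8]. It shows that convex geometries cannot be replaced by posets in [7, Theorem 3.3], even when polynomially many auxiliary variables are allowed.

**Theorem 7.2.** *Let $E=\{1,\dots,n\}$ with $n\ge2$, let $C(X)$ consist of the $\min\{2,|X|\}$ smallest elements of $X$, and take {0,1} rows with $f$ as in Lemma 2.1. Then $P(f)$ has a monotone path through all its $2^{n-1}$ vertices. If $P(f)$ is an affine image of a {0,1} dual greedy polyhedron on the antichains of an $m$-element poset, then $m\ge2^{\Omega(\sqrt n)}$.*

**Proof.** Let $w_\theta=(\theta,2^{n-2},\dots,2,1)$ for $0<\theta<2^{n-1}$. For $i=2,\dots,n$ the algorithm compares element $i$ with the one remaining smaller element. The remaining weight satisfies $\delta_1=\theta$ and $\delta_i=|\delta_{i-1}-2^{n-i}|$. This map sends both halves of $(0,2^{n-i+1})$ onto $(0,2^{n-i})$.

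So each of the $2^{n-1}$ vertices is the unique optimum on one open unit interval of $\theta$. At an integer $\theta$ exactly one coefficient vanishes, and the optimal face is an edge. These edges form a monotone path for $\chi_1$, and the optimal value has $2^{n-1}$ linear pieces as a function of $\theta$.

For a poset, $C(X)$ is the set of maximal elements of $X$. Given nonnegative weights, let $h(e)$ be the largest weight of a chain with least element $e$. An admissible ordering along which $h$ does not decrease has coefficients $h(e_1),\,h(e_2)-h(e_1),\dots$, so it is optimal.

Gusfield [9] proved that the optimal path length in an acyclic digraph on $m$ nodes, with lengths affine in one parameter, has $m^{O(\log m)}$ linear pieces. Along a segment of objectives, the relative order of the numbers $h(e)$ therefore changes $m^{O(\log m)}$ times. The optimal value has at most $m^{O(\log m)}$ pieces as well.

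Under the affine map, the objectives $w_\theta$ pull back to a segment of objectives. These are nonnegative because their maxima are finite. Hence $2^{n-1}\le m^{O(\log m)}$. □

**Remark 3.** Under (S), the worst-case length of a shortest monotone path to the optimum is exactly $\binom n2$ for {0,1} rows. For nonnegative rows it lies between $F_{n+3}-n-2$ and $2^n-n-1$, and we have not determined the base of the exponential. For {0,1} rows without (S), Theorem 7.1 excludes long forced paths, but it does not supply a short path when there are choices to be made.
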